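# Batched Bandit Optimization with Nonparametric Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on prices, doses and tuning parameters are usually run in a few stages, with the outcomes of a stage read only at its end. This paper studies the regret caused by this restriction when the action is a point of $\mathbb R^d$ and the mean reward is an unknown concave function. For strongly concave rewards of Hölder smoothness $\beta\ge2$, we determine the minimax regret over $T$ rounds, up to logarithmic factors, for every number $M$ of batches. With a Lipschitz gradient ($\beta=2$) it is $T^{1/(2-\rho^{M-1})}$, where $\rho=(d+2)/(d+4)$. This is polynomially larger than the finite-armed rate, which has $\rho=1/2$. For every $\beta>2$, a constant number of batches gives $\tilde O(\sqrt T)$ regret, and we find the smallest such number. The lower bound allows data-dependent batch lengths. We then drop smoothness and curvature, and show that $\Theta(d\log\log T)$ batches are necessary and sufficient for $\tilde O(\sqrt T)$ regret over all bounded concave rewards. We also determine the order of the number of action changes that this regret requires.

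## 1. Introduction

A retailer often fixes a week of price tests in advance, and a tuning service launches many configurations before it reads any result. Such a learner may try many actions, but it can revise its plan only a few times. For finitely many actions the cost of this restriction is known. With $M$ batches the minimax regret is $T^{1/(2-2^{1-M})}$ up to logarithmic factors (Perchet et al. 2016, Gao et al. 2019).

In pricing and derivative-free optimization, the action is continuous and the usual structural assumption is concavity. A fully adaptive learner then has $\tilde O(\sqrt T)$ regret (Agarwal et al. 2011). Here and below the dimension is fixed, and $\tilde O(\cdot)$ hides powers of $\log T$. To our knowledge, two basic questions about the batched problem have remained open. What is the minimax regret with $M$ batches for smooth, strongly concave rewards? How many batches preserve $\tilde O(\sqrt T)$ regret under concavity alone?

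We answer the first question for every dimension $d$ and smoothness $\beta\ge2$. Define

$$
a_0=0,\qquad a_{k+1}=\frac{\beta-1}{2\beta+d}\bigl(1+(d+2)a_k\bigr),\qquad 
\gamma_M=\max\Bigl\{\frac12,\ \frac1{1+2a_{M-1}}\Bigr\}. \tag{1}
$$

The minimax regret lies between $cM^{-4}T^{\gamma_M}$ and $CMT^{\gamma_M}\ln T$. The table gives some values of $\gamma_M$.

| Rewards | $M=2$ | $M=3$ | $M=4$ | Batches for $\tilde O(\sqrt T)$ regret |
|---|---|---|---|---|
| Finitely many arms (known) | $2/3$ | $4/7$ | $8/15$ | $\sim\ln\ln T/\ln2$ |
| $d=1,\ \beta=2$ | $5/7$ | $25/41$ | $125/223$ | $\sim\ln\ln T/\ln(5/3)$ |
| $d=2,\ \beta=2$ | $3/4$ | $9/14$ | $27/46$ | $\sim\ln\ln T/\ln(3/2)$ |
| $d=1,\ \beta=3$ | $7/11$ | $1/2$ | $1/2$ | exactly $3$ |

The second part of the paper treats arbitrary bounded concave rewards, which may have kinks, flat regions and maximizers on the boundary. We give a policy with $\tilde O(\sqrt T)$ regret that uses $\lceil7d\ln\ln T\rceil+1$ batches. At least $(1-o(1))\frac{d+2}2\ln\ln T$ batches are necessary, so this count is optimal up to a universal constant.

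### 1.1. Comparison with Other Adaptivity Constraints

**Fixed and data-dependent batch lengths.** A learner may have to announce all batch lengths at the start, or it may choose each one after seeing the earlier batches. Our upper bounds hold under the first rule and our lower bounds under the second. The two rules therefore give the same exponents.

**Batches and action changes.** A bound on action changes limits the number of points that can be tried, whereas one batch can contain many points. The two resources behave very differently. For $\tilde O(\sqrt T)$ regret with $\beta=2$, one needs $\Theta(\log\log T)$ batches but $\Theta(\log T)$ changes. With $\beta>2$, one needs $\Theta(1)$ batches but $\Theta(\log\log T)$ changes.

### 1.2. Technical Contributions

**Technical Contribution I:** We prove the lower bound by building a hard function against the policy, one batch at a time. Suppose the maximizer can still be moved by a distance $r$ without detection. The regret guarantee then forces the next batch to end early, so some small ball receives few plays. We move the maximizer into that ball and repeat the argument inside it. Each step loses only $O(1/M)$ in probability. The bound therefore remains tight, up to logarithmic factors, when $M$ grows with $T$.

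**Technical Contribution II:** For a general concave reward, a region known to contain the maximizer may also contain very poor actions. Such actions must be screened out before the region is sampled heavily, and screening itself takes many batches. We run the screening for all future accuracy levels in parallel, each ahead of the time at which it is needed. A geometric invariant shows that screening preserves enough of each future near-optimal set.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 give the policy and the matching lower bound, and Section 6 draws their consequences. Section 7 treats general concave rewards and action changes. Section 8 concludes. All proofs are in the supplementary materials.

## 2. Related Works

**Batched bandits.** Beyond finitely many arms, $O(\log\log T)$ batches suffice for near-optimal regret in linear bandits (Ruan et al. 2021) and Lipschitz bandits (Feng et al. 2022). The optimal worst-case regret for the latter class is polynomially larger than $\sqrt T$.

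The closest work on regret is Liu et al. (2024). They consider functions whose suboptimality is bounded above and below by multiples of a fixed power of the distance to the optimum. They prove that order $\log\log T$ batches are sufficient and necessary for near-$\sqrt T$ regret. Their class contains our smooth, strongly concave class, but it excludes many concave functions. Their lower bound has the finite-armed exponent. Ours has a larger exponent, and it holds within the concave subclass.

**Stagewise optimization.** Duchi et al. (2018) study the final optimization error after $M$ rounds of $n$ noisy queries each. They use nested families of hard convex functions, and they find that order $d\log\log n$ rounds govern the approach to the sequential rate. Our hard instances share this nested structure. In their model the rounds have a prescribed size and poor queries cost nothing. In ours the learner chooses the batch lengths and pays for every query, which changes both the exponent and the proofs.

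For $\beta=2$, our policy in Section 4 is a direct adaptation of the narrowing schemes of Duchi et al. (2018) and Liu et al. (2024). The main new statement at that smoothness is the matching lower bound. For larger $\beta$ we also use local polynomial fits, as Belitser et al. (2012) do in their two-stage estimator of a maximizer.

**Concave bandits and pricing.** The $\Omega(\sqrt T)$ lower bound for adaptive policies is classical (Kleinberg and Leighton 2003, Shamir 2013). The policy of Agarwal et al. (2011) handles general convex losses with polynomial dependence on $d$. It improves its accuracy by constant factors, and so uses at least logarithmically many rounds of adaptation.

Moving a maximizer by a local perturbation is an established lower-bound device; see Polyak and Tsybakov (1990) for higher-order smoothness. Chen et al. (2021) use two concave revenue curves that agree outside an interval of length $O(\sqrt h)$, differ by $O(h)$ inside it, and have maximizers $\Theta(\sqrt h)$ apart. Each level of our construction has this scaling when $\beta=2$.

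Perakis and Singhvi (2023) obtain $\tilde O(\sqrt T)$ regret with $O(\log\log T)$ price changes, using second-order approximations of demand. Section 7.2 shows that, in our model, this order is optimal for $\beta>2$ and unattainable for $\beta=2$.

## 3. Problem Formulation

There are $T\ge3$ rounds. In round $t$ the learner plays $x_t$ in a convex body $\mathcal X\subset\mathbb R^d$ and earns $y_t=f(x_t)+\varepsilon_t$. Given the learner's random seed and all earlier rewards, the noise satisfies $\mathbb E e^{s\varepsilon_t}\le e^{s^2/2}$ for all real $s$. Our lower bounds use independent standard Gaussian noise.

An *$M$-batch policy* has endpoints $0=t_0\le t_1\le\dots\le t_M=T$. Let $\mathcal H_k$ be the information in the seed and the first $k$ batches. The endpoint $t_{k+1}$ and all actions of batch $k+1$ must be $\mathcal H_k$-measurable. If $x^*$ maximizes $f$, the regret is

$$
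\mathrm{Reg}_T(f)=\mathbb E\sum_{t=1}^T\bigl(f(x^*)-f(x_t)\bigr).
$$

Fix $\beta\ge2$ and $0<\mu<L$, all known to the learner, and put $\ell=\lceil\beta\rceil-1$. Except in Section 7.1, we take $\mathcal X=[0,1]^d$ and work with the class $\mathcal F_\beta$ of functions satisfying the following assumption.

**Assumption 1.**

(a) $f$ is $\mu$-strongly concave and $\nabla f$ is $L$-Lipschitz.

(b) $f$ is $\ell$ times continuously differentiable, and each partial derivative $\phi$ of order $\ell$ satisfies $|\phi(x)-\phi(y)|\le L\|x-y\|^{\beta-\ell}$.

(c) $\nabla f(x^*)=0$, as holds whenever the maximizer is interior.

For $\beta=2$, item (b) follows from (a). Items (a) and (c) give

$$
\frac\mu2\|x-x^*\|^2\le f(x^*)-f(x)\le\frac L2\|x-x^*\|^2,\qquad \|\nabla f(x)\|\ge\mu\|x-x^*\|. \tag{2}
$$

Norms are Euclidean unless marked, and $B(z,w)$ is the closed ball with center $z$ and radius $w$. Constants $c,C>0$ depend only on $d,\beta,\mu,L$. We write

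$$
\rho=\frac{(\beta-1)(d+2)}{2\beta+d},\qquad\text{so that}\qquad a_{k+1}-a_k=\frac{\beta-1}{2\beta+d}\,\rho^k. \tag{3}
$$

To *measure $x$ at accuracy $\delta$* means to play $x$ for $\lceil6\delta^{-2}\ln T\rceil$ consecutive rounds and average the rewards. The average misses $f(x)$ by more than $\delta$ with conditional probability at most $2T^{-3}$. At most $T$ measurements are completed. Hence the event $\mathcal E$ that all completed measurements have their stated accuracy satisfies

$$
\Pr(\mathcal E)\ge1-2T^{-2}. \tag{4}
$$

All our algorithms stop at round $T$, even in the middle of a batch.

## 4. Batched Policy for Smooth, Strongly Concave Rewards

The policy spends $M-1$ batches narrowing down the maximizer and commits in the last batch.

> **Algorithm 1: Batched Localization**
>
> *Input:* radii $1=r_0\ge r_1\ge\dots\ge r_{M-1}>0$.
>
> 1. Let $\hat x_0$ be the center of $\mathcal X$.
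> 2. For $k=1,\dots,M-1$, use one batch to compute $\hat x_k=\text{Localize}(\hat x_{k-1},r_{k-1},r_k)$.
> 3. Play $\hat x_{M-1}$ in all remaining rounds.

**The Localize subroutine.** The subroutine estimates the gradient throughout a cube and returns a point at which the estimate is smallest. The *nodes* of a cube are the $(\ell+1)^d$ points of its equally spaced tensor grid. Values at the nodes determine a unique interpolating polynomial of degree at most $\ell$ in each variable. The constant $\theta\in(0,1]$ below is specified in Section EC.1.

> **Algorithm 2: Localize$(\hat x,r,r')$**
>
> 1. Set $w=(r')^{1/(\beta-1)}$ and $s=\max\{r,w\}$. Choose a cube $Q\subset\mathcal X$ of side $s$ that contains $\{x\in\mathcal X:\|x-\hat x\|_\infty\le r/2\}$.
> 2. Divide $Q$ into closed cubic cells of side $h=s/\lceil s/(\theta w)\rceil$.
> 3. Measure every node of every cell at accuracy $h^\beta$. Let $P_U$ interpolate the averages in cell $U$.
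> 4. Return a point $\hat x'$ that minimizes $\|\nabla P_U(x)\|$ over all cells $U$ and all $x\in U$.

**Theorem 1.** Let $f\in\mathcal F_\beta$, $0<r'\le r\le1$ and $\|\hat x-x^*\|_\infty\le r/2$. The plays of Algorithm 2 incur regret at most $Cs^{d+2}w^{-(2\beta+d)}\ln T$. On $\mathcal E$, its output satisfies $\|\hat x'-x^*\|\le r'/2$.

Giving every batch the same regret budget leads to the recursion (1).

**Theorem 2.** Put $R=T^{\gamma_M}$ and $r_k=R^{-\min\{a_k,1/2\}}$. Then Algorithm 1 has deterministic batch lengths, and for every $f\in\mathcal F_\beta$,

$$
\mathrm{Reg}_T(f)\le CM\,T^{\gamma_M}\ln T .
$$

## 5. Lower Bound

**Theorem 3.** For every $M\ge1$ and every $M$-batch policy, there is an $f\in\mathcal F_\beta$ with

$$
\mathrm{Reg}_T(f)\ge c\max\bigl\{\sqrt T,\ M^{-4}T^{\gamma_M}\bigr\}.
$$

**Construction of the hard instances.** Let $\alpha=(\mu+L)/2$. Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes when $\|x\|\ge1$. For a small constant $\kappa\le1/8$, consider radii $w_0,\dots,w_n$ and $r_0,\dots,r_n$ with

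$$
w_0=\tfrac12,\qquad 0<w_{k+1}\le w_k/8,\qquad r_k=\kappa w_k^{\beta-1}. \tag{5}
$$

Let $z_0$ be the center of $\mathcal X$ and $f_0(x)=-\frac\alpha2\|x-z_0\|^2$. Given $f_k$ and $z_k$, define its *tilts* by

$$
f_k^v(x)=f_k(x)+\alpha\langle v,x-z_k\rangle\,\chi\Bigl(\frac{x-z_k}{w_k}\Bigr),\qquad\|v\|\le r_k. \tag{6}
$$

After choosing a vector $v_k$ with $\|v_k\|\le r_k$, set $f_{k+1}=f_k^{v_k}$ and $z_{k+1}=z_k+v_k$. Write $B_k=B(z_k,w_k)$.

**Lemma 1.** There is a $\kappa=\kappa(d,\beta,\mu,L)>0$ such that the following hold for all radii satisfying (5) and all choices of the vectors.

(a) $f_k$ and all its tilts belong to $\mathcal F_\beta$. The maximizer of $f_k^v$ is $z_k+v$.

(b) $f_k^v=f_k$ outside $B_k$, and $|f_k^v-f_k|\le\alpha r_kw_k$ everywhere.

(c) $B_{k+1}\subset B(z_k,w_k/4)$.

The main case of Theorem 3 is $\gamma_M>1/2$. In that case, put

$$
R=T^{\gamma_M},\qquad w_k=\tfrac12R^{-a_k/(\beta-1)}\quad(0\le k\le M-1),\qquad\eta=\frac1{5M}. \tag{7}
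$$

For the next three lemmas, suppose that these radii satisfy (5). Suppose also that the policy has regret at most $\bar R=c_0\eta^4R$ on all of $\mathcal F_\beta$, where $c_0$ is a small constant. Define

$$
b_k=\frac{4\eta^2}{(\alpha r_kw_k)^2},\qquad D_k=\frac{16\bar R}{\mu\eta r_k^2}.
$$

Let $G_k$ be the event that at most $b_k$ actions of the first $k$ batches lie in $B_k$.

**A rarely played ball hides the tilt.** On $G_k$, the first $k$ batches say little about $v$.

**Lemma 2.** For every $A\in\mathcal H_k$ and $\|v\|\le r_k$,

$$
\bigl|\Pr\nolimits_{f_k}(A\cap G_k)-\Pr\nolimits_{f_k^v}(A\cap G_k)\bigr|\le\eta .
$$

**A hidden tilt forces a short batch.** No action is close to the maximizers of all the tilts. A long batch would therefore exceed the regret budget on one of them.

**Lemma 3.** For $k\le M-1$, we have $\Pr_{f_k}(G_k\cap\{t_{k+1}>D_k\})\le3\eta$.

**A short batch leaves a rarely played ball.** Averaging over the possible positions of the maximizer lets us continue at the next scale.

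**Lemma 4.** If $c_0$ is small enough and $k\le M-2$, then $v_k$ can be chosen so that

$$
\Pr\nolimits_{f_{k+1}}(G_{k+1})\ge\Pr\nolimits_{f_k}(G_k)-5\eta .
$$

After $M-1$ applications of Lemma 4, Lemma 3 shows that the last batch ends before round $T$ with positive probability. This is impossible. Section EC.2 gives the details and treats the remaining cases.

## 6. Discussion on the Origin of the Exponent

Theorems 2 and 3 describe the same tradeoff. Suppose the maximizer is known to within $r$, and the next batch should locate it to within $w^{\beta-1}$, where $w\le r$. This takes about $w^{-2\beta}$ plays in the cell of width $w$ that contains the maximizer. That cell is unknown when the batch is planned, so all $(r/w)^d$ cells must be sampled. Each play costs about $r^2$, for a total of $r^{d+2}w^{-(2\beta+d)}$.

**The role of the dimension.** The factor $(r/w)^d$ has no counterpart for a fixed set of arms. When $\beta=2$, equation (3) gives

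$$
a_k=\frac{1-\rho^k}2,\qquad\gamma_M=\frac1{2-\rho^{M-1}},\qquad\rho=\frac{d+2}{d+4}. \tag{8}
$$

Formally setting $d=0$ recovers the finite-armed exponent.

**The role of smoothness.** When $\beta>2$, the accuracy $w^{\beta-1}$ is much finer than the cell width. The sequence $a_k$ then reaches or passes $1/2$ after finitely many steps, whereas for $\beta=2$ it only converges to $1/2$.

**Corollary 1.**

(a) Let $\beta=2$. Then $1+\lceil\ln\ln T/\ln(1/\rho)\rceil$ batches suffice for $\tilde O(\sqrt T)$ regret. Any sequence of policies with $\tilde O(\sqrt T)$ worst-case regret needs at least
$$
\frac{\ln\ln T-\ln\ln\ln T-O(1)}{\ln(1/\rho)}
$$
batches.

(b) Let $\beta>2$. Then $M^*=1+\min\{k:a_k\ge1/2\}$ is finite, and it is the smallest number of batches that permits $\tilde O(\sqrt T)$ regret. It is always at least $3$. For fixed $\beta$ and $d\to\infty$, it equals $\ln d/\ln(\beta-1)+O(1)$.

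## 7. Extensions

### 7.1. General Concave Rewards

Let $\mathcal X$ be any convex body, and let $f:\mathcal X\to[0,1]$ be continuous and concave. Write

$$
\Lambda(\epsilon)=\{x\in\mathcal X:f(x)\ge f(x^*)-\epsilon\}.
$$

We use John's theorem (John 1948): every convex body $K\subset\mathbb R^d$ contains a unique ellipsoid $z+E$ of largest volume, with $E$ centered at the origin, and $K\subset z+dE$. We call $z+E$ the *John ellipsoid* of $K$.

The policy aims at a sequence of accuracies $\epsilon_m$. Put

$$
J=\lceil7d\ln\ln T\rceil,\qquad q=1+\frac1{6d},\qquad u_m=\frac{\ln T}{2q^m},\qquad\epsilon_m=\frac{e^{u_m}}{\sqrt T}.
$$

Then $\epsilon_0=1$. Also $\epsilon_J\le2/\sqrt T$, because $\ln q\ge1/(7d)$.

For each target $m$, the policy keeps a convex candidate set $K_{m,k}$, which is complete after batch $k=m$. In batch $k$, this set is screened at accuracy

$$
\delta_{m,k}=\min\Bigl\{1,\ \frac{\exp\bigl((3/2)^{m-k}u_m\bigr)}{\sqrt T}\Bigr\},\qquad0\le k\le m\le J.
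$$

These accuracies decrease from $\delta_{m,0}=1$ to $\delta_{m,m}=\epsilon_m$. The most recently completed set supplies a search window and a norm for all later targets.

> **Algorithm 3: Parallel Screening**
>
> Set $K_{m,0}=\mathcal X$ for $0\le m\le J$. For $k=1,\dots,J$, run one batch as follows.
>
> 1. Let $o+E$ be the John ellipsoid of $K_{k-1,k-1}$, and put $W=o+3d^2E$.
> 2. For each $m\ge k$ with $\delta_{m,k}=1$, set $K_{m,k}=\mathcal X$.
> 3. For each other $m\ge k$, put $\xi=\epsilon_m/(24dJ\epsilon_{k-1})$. Choose a maximal $\xi$-separated subset $\mathcal N_{m,k}$ of $K_{m,k-1}\cap W$, in the norm whose unit ball is $E$. Measure each of its points at accuracy $\delta_{m,k}$.
> 4. At the end of the batch, for each $m$ in Step 3, keep the points of $\mathcal N_{m,k}$ whose average is within $3\delta_{m,k}$ of the largest average in $\mathcal N_{m,k}$. Let $K_{m,k}$ be their convex hull.
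>
> In batch $J+1$, play a point of $K_{J,J}$ until the end. If some step is undefined, play an arbitrary point until the end instead.

A distant target needs a fine net, but its points are measured only coarsely. As the target comes closer, its measurements become more accurate and the bound on its net size decreases. The schedule balances these two effects.

The next lemma is the invariant behind the algorithm. Let $p_m+Q_m$ be the John ellipsoid of $\Lambda(\epsilon_m)$, which is unknown to the learner.

**Lemma 5.** On $\mathcal E$, every step is defined. For $k=0$ and after each completed batch $k\le J$,

$$
p_m+\Bigl(1-\frac k{2J}\Bigr)Q_m\ \subset\ K_{m,k}\ \subset\ \Lambda(6\delta_{m,k})\qquad(k\le m\le J). \tag{9}
$$

The candidate sets need not contain $x^*$. It suffices that they retain a central part of each near-optimal set.

**Theorem 4.** Algorithm 3 uses at most $\lceil7d\ln\ln T\rceil+1$ batches. For every continuous concave $f:\mathcal X\to[0,1]$,

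$$
\mathrm{Reg}_T(f)\le43\,J^2(168d^3J)^d\sqrt T\ln T=O_d\bigl(\sqrt T\,\ln T\,(\ln\ln T)^{d+2}\bigr).
$$

Conversely, on $\mathcal X=[0,1]^d$, any sequence of policies with $\tilde O(\sqrt T)$ regret for all such $f$ needs at least $(1-o(1))\frac{d+2}2\ln\ln T$ batches.

**Remark 1.** The batch lengths of Algorithm 3 can be fixed in advance by padding each batch with plays of $o$. The proof of Theorem 4 covers this variant.

### 7.2. Limited Action Changes

We return to $\mathcal F_\beta$. The learner now sees each reward at once, but $x_{t+1}\ne x_t$ may hold for at most $S$ values of $t$.

**Theorem 5.** Regret $O(\sqrt T\ln T)$ is attainable with $S=O(\log T)$ if $\beta=2$, and with $S=O(\log\log T)$ if $\beta>2$. Conversely, for any fixed $\epsilon>0$, worst-case regret at most $T^{1-\epsilon}$ requires $S=\Omega(\log T)$ and $S=\Omega(\log\log T)$, respectively.

## 8. Conclusion and Future Directions

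We have determined the regret exponent of smooth, strongly concave bandits for every number of batches. We have also determined, up to a universal constant, the number of batches needed for $\tilde O(\sqrt T)$ regret under concavity alone.

Three questions remain. First, our regret constants are at least exponential in $d$, and the algorithms enumerate grids. We do not know whether polynomial dependence on $d$ is compatible with the same batch counts. Second, for general concave rewards we have not found the regret exponent at a fixed $M$. Third, Algorithm 1 uses the value of $\beta$, and the cost of adapting to unknown smoothness is open.

---

# Supplementary Materials

## EC.1. Proofs for Section 4

### EC.1.1. Proof of Theorem 1

Since $s\ge w\ge\theta w$, the cell side satisfies $\theta w/2\le h\le\theta w$.

We first bound the gradient error in a cell $U$. Let $\tau$ be the Taylor polynomial of $f$ of degree $\ell$ at a corner of $U$. By Assumption 1(b), on $U$ we have

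$$
|f-\tau|\le A_1Lh^\beta,\qquad\|\nabla f-\nabla\tau\|\le A_1Lh^{\beta-1},
$$

where $A_1$ depends only on $d$ and $\beta$. Interpolation reproduces $\tau$. On $\mathcal E$, the polynomial $P_U-\tau$ therefore interpolates values of magnitude at most $(A_1L+1)h^\beta$.

By scaling from the unit cube, the gradient norms of the Lagrange basis polynomials sum to at most $A_2/h$ on $U$, with $A_2=A_2(d,\beta)$. Thus, for some $A=A(d,\beta)$,

$$
\sup_U\|\nabla P_U-\nabla f\|\le A(L+1)h^{\beta-1}\le A(L+1)\theta r'.
$$

Choose $\theta=\min\{1,\mu/(4A(L+1))\}$, so that this error is at most $\mu r'/4$.

The cube $Q$ contains $x^*$, and $\nabla f(x^*)=0$. The minimum in Step 4 is therefore at most $\mu r'/4$. It follows that $\|\nabla f(\hat x')\|\le\mu r'/2$, and (2) gives $\|\hat x'-x^*\|\le r'/2$.

The batch has $(s/h)^d(\ell+1)^d\lceil6h^{-2\beta}\ln T\rceil$ plays. Each lies in $Q$, so by (2) it costs at most $Lds^2/2$. Multiplying these bounds and using $h\ge\theta w/2$ proves the regret claim. ∎

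### EC.1.2. Proof of Theorem 2

The batch lengths depend only on the radii, so they are deterministic. By (2) and (4), the complement of $\mathcal E$ contributes at most $Ld/T$ to the regret.

On $\mathcal E$, Theorem 1 applies inductively to every exploration batch. Let $s,w$ be the parameters of batch $k$. We claim that $s^{d+2}w^{-(2\beta+d)}\le R$.

*Case 1: $s=w$.* The expression equals $w^{-2(\beta-1)}=r_k^{-2}$, which is at most $R$.

*Case 2: $s=r_{k-1}>w$.* Since $w\ge r_k\ge R^{-1/2}$, we have $a_{k-1}<1/2$. Hence $r_{k-1}=R^{-a_{k-1}}$. Also $r_k\ge R^{-a_k}$. By (1),

$$
s^{d+2}w^{-(2\beta+d)}\le R^{-(d+2)a_{k-1}+\frac{2\beta+d}{\beta-1}a_k}=R.
$$

Each exploration batch thus costs at most $CR\ln T$. The last batch costs at most $CTr_{M-1}^2$, and $Tr_{M-1}^2=R$ by the definition of $\gamma_M$. Summing over the batches completes the proof. ∎

## EC.2. Proofs for Sections 5 and 6

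We use two standard facts. Consider a fixed policy, standard Gaussian noise and a stopping time $\tau\le T$. By the chain rule, the laws of the seed and $y_1,\dots,y_\tau$ under reward functions $f$ and $g$ have Kullback–Leibler divergence

$$
\mathrm{KL}=\frac12\,\mathbb E_f\sum_{t\le\tau}\bigl(f(x_t)-g(x_t)\bigr)^2. \tag{10}
$$

By Pinsker's inequality, the probabilities that these two laws assign to any event differ by at most $\sqrt{\mathrm{KL}/2}$.

### EC.2.1. Proof of Lemma 1

Item (b) is immediate from (6). Item (c) follows from $r_k\le w_k/8$ and $w_{k+1}\le w_k/8$. In particular, all the balls lie in $B_0\subset\mathcal X$.

For (a), we first show by induction that $f_k(x)+\frac\alpha2\|x-z_k\|^2$ is constant on $B_k$. This holds for $k=0$. If it holds for $k$, then on $B(z_k,w_k/2)$, where the cutoff equals $1$,

$$
f_k^v(x)=\text{const}-\frac\alpha2\|x-z_k-v\|^2.
$$

Together with (c), this gives the induction step. It also shows that $\nabla f_k^v(z_k+v)=0$.

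Let $\psi_j$ be the term added at level $j$ in (6). By scaling, each partial derivative of $\psi_j$ of order $i\le\ell+1$ is bounded by

$$
Cr_jw_j^{1-i}=C\kappa w_j^{\beta-i},
$$

where $C$ does not depend on $\kappa$. For $i\ge2$, these derivatives vanish outside the shell $\{x:w_j/2\le\|x-z_j\|\le w_j\}$. By (c), the shells are pairwise disjoint.

Consequently $\|\nabla^2f_k^v+\alpha I\|\le C\kappa$ everywhere, whatever the number of levels. For small $\kappa$ this is at most $(L-\mu)/2$, which gives Assumption 1(a). The stationary point $z_k+v$ is then the maximizer, and Assumption 1(c) holds.

It remains to check Assumption 1(b) for $\beta>2$, in which case $\ell\ge2$. Put $\nu=\beta-\ell\in(0,1]$, and let $\phi_j$ be a fixed partial derivative of order $\ell$ of $\psi_j$. The derivative bounds give

$$
|\phi_j(x)-\phi_j(y)|\le C\kappa\min\{w_j^\nu,\ w_j^{\nu-1}\|x-y\|\}\le C\kappa\|x-y\|^\nu.
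$$

For given $x$ and $y$, at most two levels contribute, because the shells are disjoint. The derivatives of order $\ell$ of $f_0$ are constant. Assumption 1(b) therefore holds once $2C\kappa\le L$. ∎

### EC.2.2. Proof of Lemma 2

Let $\tau$ be the round just before the $(\lfloor b_k\rfloor+1)$-th action in $B_k$, or $T$ if there is no such action. Each action is determined by the seed and earlier rewards, so $\tau$ is a stopping time.

We have $G_k=\{t_k\le\tau\}$. Thus $A\cap G_k$ is determined by the seed and $y_1,\dots,y_\tau$. By Lemma 1(b) and (10), the divergence between the two stopped laws is at most

$$
\tfrac12b_k(\alpha r_kw_k)^2=2\eta^2.
$$

Pinsker's inequality gives the claim. ∎

### EC.2.3. Proof of Lemma 3

Fix $v$ with $\|v\|=r_k$. Let $A_0$ be the event that at least $D_k/2$ of the first $t_{k+1}$ actions are at distance at least $r_k/2$ from $z_k$. Define $A_1$ in the same way with $z_k+v$ in place of $z_k$. Both events belong to $\mathcal H_k$.

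Every action is at distance at least $r_k/2$ from one of the two points. Hence $\{t_{k+1}>D_k\}\subset A_0\cup A_1$.

By (2), the total suboptimality under $f_k$ on the event $A_0$ is at least

$$
\frac{D_k}2\cdot\frac\mu2\cdot\frac{r_k^2}4=\frac{\bar R}\eta.
$$

Markov's inequality gives $\Pr_{f_k}(A_0)\le\eta$. The same argument gives $\Pr_{f_k^v}(A_1)\le\eta$. By Lemma 2, $\Pr_{f_k}(A_1\cap G_k)\le2\eta$. Adding the two bounds under $f_k$ proves the lemma. ∎

### EC.2.4. Proof of Lemma 4

Let $N^v$ be the number of the first $t_{k+1}$ actions that lie in $B(z_k+v,w_{k+1})$. It is $\mathcal H_k$-measurable.

Run the policy on $f_k$, and draw $v$ independently and uniformly from $B(0,r_k)$. Any fixed point lies in $B(z_k+v,w_{k+1})$ with probability at most $(w_{k+1}/r_k)^d$. Hence there is a deterministic $v$ with

$$
\mathbb E_{f_k}\bigl[N^v\,\mathbf 1\{t_{k+1}\le D_k\}\bigr]\le D_k(w_{k+1}/r_k)^d.
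$$

Take this vector as $v_k$, so that $G_{k+1}=\{N^{v_k}\le b_{k+1}\}$. Markov's inequality gives

$$
\Pr\nolimits_{f_k}\bigl(G_{k+1}^c\cap\{t_{k+1}\le D_k\}\bigr)\le\frac{D_k}{b_{k+1}}\Bigl(\frac{w_{k+1}}{r_k}\Bigr)^d=\frac{4\alpha^2\kappa^2\bar R}{\mu\eta^3}\cdot\frac{w_{k+1}^{2\beta+d}}{r_k^{d+2}}.
$$

By (1), (5) and (7), the last fraction equals a constant times $1/R$. The bound is therefore at most $Cc_0\eta$, which is at most $\eta$ for small $c_0$.

Combining this with Lemma 3 yields

$$
\Pr\nolimits_{f_k}(G_{k+1}\cap G_k)\ge\Pr\nolimits_{f_k}(G_k)-4\eta.
$$

Since $G_{k+1}\in\mathcal H_k$, Lemma 2 transfers the left side to $f_{k+1}$ with a further loss of at most $\eta$. ∎

### EC.2.5. Proof of Theorem 3

*Step 1: the bound $c\sqrt T$.* Compare $f_0$ with $f_0^v$, where $\|v\|=r_0T^{-1/4}$. Suppose both regrets are at most $c_1\sqrt T$. By (6) and (10), the divergence between the laws of the full histories is at most

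$$
\frac{\alpha^2\|v\|^2}2\,\mathbb E_{f_0}\sum_{t=1}^T\|x_t-z_0\|^2=\alpha\|v\|^2\,\mathrm{Reg}_T(f_0)\le\alpha r_0^2c_1.
$$

Let $A_0$ and $A_1$ be the events that at least $T/2$ actions are at distance at least $\|v\|/2$ from $z_0$ and from $z_0+v$, respectively. One of them always occurs. As in Lemma 3, both $\Pr_{f_0}(A_0)$ and $\Pr_{f_0^v}(A_1)$ are at most $16c_1/(\mu r_0^2)$. Pinsker's inequality now gives

$$
1\le\Pr\nolimits_{f_0}(A_0)+\Pr\nolimits_{f_0}(A_1)\le\frac{32c_1}{\mu r_0^2}+\sqrt{\frac{\alpha r_0^2c_1}2}.
$$

This is false for a small constant $c_1$. We have proved the bound $c\sqrt T$, and with it the theorem when $\gamma_M=1/2$.

*Step 2: $\gamma_M>1/2$ and the radii (7) satisfy (5).* Suppose the regret is at most $\bar R$ on all of $\mathcal F_\beta$. The event $G_0$ is certain. Applying Lemma 4 successively gives

$$
\Pr\nolimits_{f_{M-1}}(G_{M-1})\ge1-5(M-1)\eta=5\eta.
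$$

On the other hand, for small $c_0$,

$$
D_{M-1}\le Cc_0R^{1+2a_{M-1}}=Cc_0T<T=t_M.
$$

Lemma 3 then gives $\Pr_{f_{M-1}}(G_{M-1})\le3\eta$, a contradiction. Some function therefore has regret greater than $c_0(5M)^{-4}T^{\gamma_M}$.

*Step 3: $\gamma_M>1/2$ and (5) fails.* By (3), we have $w_{k+1}/w_k=R^{-\rho^k/(2\beta+d)}$. Failure of (5) thus means that

$$
R^{\rho^k}<8^{2\beta+d}\quad\text{for some }k\le M-2. \tag{11}
$$

If $\beta=2$, then $\rho<1$, and (8) gives $R^2=TR^{\rho^{M-1}}\le8^{d+4}T$. Step 1 suffices.

If $\beta>2$, then $a_k\to\infty$ when $\rho\ge1$. When $\rho<1$,

$$
\lim_ka_k=\frac{\beta-1}{2-(\beta-2)d}>\frac12. \tag{12}
$$

In both cases only finitely many $M$ have $\gamma_M>1/2$. For these $M$, inequality (11) bounds $R$ by a constant, and Step 1 again suffices. ∎

### EC.2.6. Proof of Corollary 1

(a) By (8),

$$
\tfrac14\rho^{M-1}\le\gamma_M-\tfrac12\le\tfrac12\rho^{M-1}.
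$$

For the stated sufficient number of batches, $\rho^{M-1}\le1/\ln T$. Hence $T^{\gamma_M}\le\sqrt{eT}$, and Theorem 2 applies.

Conversely, suppose the regret is $O(\sqrt T(\ln T)^b)$. We may assume $M\le\ln T$, since otherwise the claimed bound holds for large $T$. Theorem 3 gives

$$
\tfrac14\rho^{M-1}\ln T\le(b+4)\ln\ln T+O(1).
$$

Taking logarithms proves the claim.

(b) Finiteness was shown in Step 3 above. We have $\gamma_{M^*}=1/2$ and $\gamma_M>1/2$ for $M<M^*$, so Theorems 2 and 3 identify the minimum number of batches. Since $a_1<1/2$, we have $M^*\ge3$.

For fixed $\beta>2$ and large $d$, we have $a_1=\Theta(1/d)$ and $\rho=(\beta-1)(1-O(1/d))>1$. The asymptotic formula follows from $a_k=a_1(\rho^k-1)/(\rho-1)$. ∎

## EC.3. Proofs for Section 7

We use two elementary facts about nonempty compact convex sets.

- **(F1)** If $P$ and $P'$ are symmetric about the origin and a translate of $P$ lies in a translate of $P'$, then $P\subset P'$. Indeed, $2P=P-P\subset P'-P'=2P'$.
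- **(F2)** If $P+Z\subset P'+Z$, then $P\subset P'$. This follows by subtracting support functions.

For $0<\epsilon\le1$, the set $\Lambda(\epsilon)$ contains $(1-\epsilon)x^*+\epsilon\mathcal X$. It is therefore a convex body, and its John ellipsoid is defined.

### EC.3.1. Proof of Lemma 5

If $\delta_{m,k}=1$, then $K_{m,k}=\mathcal X$ and (9) is trivial. This covers $k=0$.

Assume (9) after batch $k-1$. The set $K_{k-1,k-1}$ then has interior, so its John ellipsoid $o+E$ is defined. Fix $m\ge k$ with $\delta:=\delta_{m,k}<1$.

*Step 1: the window contains the near-optimal set.* By the induction hypothesis and John's theorem,

$$
p_{k-1}+\tfrac12Q_{k-1}\subset K_{k-1,k-1}\subset o+dE.
$$

Thus $p_{k-1}\in o+dE$, and (F1) gives $Q_{k-1}\subset2dE$. It follows that

$$
\Lambda(\epsilon_m)\subset\Lambda(\epsilon_{k-1})\subset p_{k-1}+dQ_{k-1}\subset o+(d+2d^2)E\subset W. \tag{13}
$$

*Step 2: the net is fine relative to $Q_m$.* The induction hypothesis also gives $o+E\subset\Lambda(6\epsilon_{k-1})$. Put $\lambda=\epsilon_m/(6\epsilon_{k-1})\le1$. By concavity,

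$$
(1-\lambda)x^*+\lambda(o+E)\subset\Lambda(\epsilon_m)\subset p_m+dQ_m.
$$

By (F1), $\lambda E\subset dQ_m$. Since $\xi=\lambda/(4dJ)$, we obtain

$$
\xi E\subset\zeta Q_m,\qquad\text{where }\zeta=\frac1{4J}. \tag{14}
$$

*Step 3: the good net points span a large set.* Put $\sigma=1-(k-1)/(2J)$. By the induction hypothesis and (13),

$$
p_m+\sigma Q_m\subset K_{m,k-1}\cap W.
$$

Take any $y\in p_m+(\sigma-\zeta)Q_m$. By maximality of the net and (14), some $x\in\mathcal N_{m,k}$ satisfies $y-x\in\zeta Q_m$. This $x$ lies in $p_m+\sigma Q_m\subset\Lambda(\epsilon_m)$.

Let $P$ be the convex hull of $\mathcal N_{m,k}\cap\Lambda(\epsilon_m)$. We have shown that $P$ is nonempty and that $p_m+(\sigma-\zeta)Q_m\subset P+\zeta Q_m$. By (F2),

$$
p_m+(\sigma-2\zeta)Q_m=p_m+\Bigl(1-\frac k{2J}\Bigr)Q_m\subset P. \tag{15}
$$

*Step 4: screening keeps the good points and removes the poor ones.* On $\mathcal E$, every average in $\mathcal N_{m,k}$ is at most $f(x^*)+\delta$. A net point in $\Lambda(\epsilon_m)$ has average at least $f(x^*)-2\delta$, because $\epsilon_m\le\delta$. Every such point is therefore kept. Thus $P\subset K_{m,k}$, and (15) gives the first inclusion in (9).

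Since $P$ is nonempty, the largest average is at least $f(x^*)-2\delta$. Every kept point has average at least $f(x^*)-5\delta$, and hence value at least $f(x^*)-6\delta$. The set $\Lambda(6\delta)$ is convex, so it contains the hull $K_{m,k}$. ∎

### EC.3.2. Proof of Theorem 4

Work on $\mathcal E$, and fix a pair $m\ge k$ treated in Step 3 of the algorithm. The translates of $(\xi/2)E$ centered at the net points have disjoint interiors and lie in $o+(3d^2+\xi/2)E$. Comparing volumes and using $\xi\le1$,

$$
|\mathcal N_{m,k}|\le\Bigl(1+\frac{6d^2}\xi\Bigr)^d\le(168d^3J)^d\exp\bigl(d(u_{k-1}-u_m)\bigr). \tag{16}
$$

Each net point is played at most $7\delta_{m,k}^{-2}\ln T$ times. By Lemma 5, each play costs at most $6\delta_{m,k-1}$.

Put $i=m-k$. Since $\delta_{m,k}<1$, the definition of the accuracies gives

$$
\frac{\delta_{m,k-1}}{\delta_{m,k}^2}\le\sqrt T\exp\Bigl(\bigl[(3/2)^{i+1}-2(3/2)^i\bigr]u_m\Bigr)=\sqrt T\exp\Bigl(-\tfrac12(3/2)^iu_m\Bigr). \tag{17}
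$$

Next, write $q=(1-\frac1{3d})\cdot1+\frac1{3d}\cdot\frac32$. Convexity of $x\mapsto x^{i+1}$ gives $q^{i+1}-1\le\frac1{3d}(3/2)^{i+1}$. Therefore

$$
d(u_{k-1}-u_m)=d(q^{i+1}-1)u_m\le\tfrac12(3/2)^iu_m. \tag{18}
$$

By (18), the product of the exponential factors in (16) and (17) is at most $1$. The pair $(m,k)$ thus costs at most

$$
42\,(168d^3J)^d\sqrt T\ln T.
$$

There are at most $J^2$ such pairs. The last batch costs at most $6\epsilon_JT\le12\sqrt T$, and the complement of $\mathcal E$ contributes at most $2/T$. Adding these terms proves the upper bound.

For Remark 1, pad each net with copies of $o$ until its size is the integer part of the right side of (16), and ignore the rewards of these copies. The batch lengths are then deterministic. Each added play costs at most $6\epsilon_{k-1}$. Since $q\le3/2$, we have $\epsilon_{k-1}\le\delta_{m,k-1}$, so the same regret bound applies.

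For the converse, take $\beta=2$, $L=1/d$ and $\mu=L/2$ in Section 5. All hard functions agree with $f_0$ at the corner $0$. By (2), each has oscillation at most $Ld/2=1/2$. Adding the common constant $1/2-f_0(0)$ makes all of them $[0,1]$-valued. The lower bound of Corollary 1(a) therefore applies, and $\ln(1/\rho)\le2/(d+2)$ completes the proof. ∎

### EC.3.3. Proof of Theorem 5

*Upper bound.* Run Algorithm 1 with $r_0=1$ and

$$
r_k=\max\bigl\{(r_{k-1}/2)^{\beta-1},\ T^{-1/4}\bigr\},
$$

and commit as soon as $r_k=T^{-1/4}$. This takes $O(\log T)$ batches if $\beta=2$. If $\beta>2$, then $\ln(1/r_k)\ge(\beta-1)^k\ln2$ for $k\ge1$ until the floor is reached, so it takes $O(\log\log T)$ batches.

In batch $k$ we have $w\ge r_{k-1}/2$, and hence $s\le2w$. The batch therefore has a bounded number of nodes, and so a bounded number of action changes. By Theorem 1, it costs at most $Cr_k^{-2}\ln T$ on $\mathcal E$.

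The radii at least halve at every step except possibly the last, so $\sum_kr_k^{-2}\le3\sqrt T$. The final batch costs at most $C\sqrt T$. Together with (4), this gives regret $O(\sqrt T\ln T)$.

*Lower bound.* Use the construction of Section 5 with $n=4(S+1)$ and $w_{k+1}=r_k/2$. These radii satisfy (5). Let $v_k=\sigma_kr_ke_1$, where $\sigma_0,\dots,\sigma_n$ are independent uniform signs, and let the reward function be $f_{n+1}$.

The ball $B_j$ is determined by $\sigma_0,\dots,\sigma_{j-1}$. By Lemma 1(b) and (c), so is the reward function outside $B_j$. Given these signs, the two possible positions of $B_{j+1}$ are disjoint.

We reveal the signs as the policy runs. Let $j$ be the number revealed so far, initially $0$. When the policy selects its first action, or changes to a new action $x$, we repeat the following step while $j\le n$ and $x\in B_j$: reveal $\sigma_j$ and increase $j$ by one.

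When this loop ends, the mean reward at $x$ is determined by the revealed signs. The unrevealed signs therefore remain independent and uniform given the history. After each revelation, the loop continues with conditional probability at most $1/2$. Each selected action thus reveals at most two signs in expectation.

There are at most $S+1$ selections, so the final value of $j$ has expectation at most $2(S+1)=n/2$. With probability at least $1/2$, it is at most $n$. In that case every action lies outside $B_n$, while the maximizer lies in $B(z_n,w_n/8)$. By (2), some choice of signs gives

$$
\mathrm{Reg}_T(f_{n+1})\ge\frac12\cdot T\cdot\frac\mu2\Bigl(\frac{w_n}2\Bigr)^2=\frac{\mu Tw_n^2}{16}.
$$

Regret at most $T^{1-\epsilon}$ thus requires $\ln(1/w_n)=\Omega(\ln T)$. Finally,

$$
\ln(1/w_{k+1})=(\beta-1)\ln(1/w_k)+\ln(2/\kappa).
$$

Hence $\ln(1/w_n)\le Cn$ if $\beta=2$, and $\ln(1/w_n)\le C(\beta-1)^n$ if $\beta>2$. Since $n=4(S+1)$, both lower bounds follow. ∎
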